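# Boosting reference tracking controllers without an exact model: a complete parametrization for σ-compact plant families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirsch, Massai and Ferrari-Trecate parametrized the $\ell_p$ tracking controllers of a nonlinear discrete-time system by one stable operator. Their theorem needs an exact model, the full state, and a base loop that keeps tracking under every $\ell_p$ input. We insert two explicit scalar gains in their scheme and prove, for $1\le p<\infty$, that the same operators then correspond one-to-one to the controllers that track for every plant of a σ-compact family. The result assumes a base controller that tolerates input errors which are eventually small enough. For continuous state-space models with additive $\ell_p$ noise on all states, under state or noisy output feedback, every robust tracking controller has this property. For such families the parametrization therefore exists as soon as one robust tracking controller does. No small-gain or strong stabilizability condition is needed. In general one gain requires a minimization over the family, and we give closed forms for two classes of model mismatch.

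## I. Introduction

A parametrization of all stabilizing controllers lets a designer optimize performance without checking stability along the way. The linear theory [1] was extended to stable and strongly stabilizable nonlinear plants in [2], [3], and to plants and controllers with stable kernel representations in [4].

These ideas now support neural network control; see the tutorial [5]. Performance Boosting (PB) [6] feeds a reconstructed disturbance to a trainable stable operator in an Internal Model Control (IMC) scheme. Unstable plants are treated in [7], and output feedback in [8], [9]. The complete $\ell_p$ and finite-gain parametrizations in these works assume a stable plant or a base controller that is itself stable. A local characterization for input-affine systems is given in [10].

The closest work is reference PB (rPB), due to Kirsch, Massai and Ferrari-Trecate [11]. Their Theorem 1 describes all the controllers that preserve reference tracking by means of an operator with $\ell_p$ outputs.

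Each of these completeness results concerns one known plant. Model mismatch is handled by small-gain conditions on the free operator [6], [8], [11], most recently in [12]. Such conditions are only sufficient, and they exclude high-gain operators. An exact description of the robust controllers is a simultaneous stabilization question, which is hard for three plants even in the linear time-invariant theory [13].

Our construction uses several known ideas. The least disturbance energy that explains the data comes from minimum-energy estimation [14] and multiple-model adaptive control [15]. Ratios of truncated norms serve as monitors in unfalsified control [16], and attenuating a signal according to an energy balance is familiar from passivity control [17]. Those works design particular estimators or controllers. Here these ingredients are used to build an invertible change of coordinates.

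### Contributions

Theorem 1 extends [11, Thm. 1] from one plant to a σ-compact family with a tolerant base controller (Definition 2). The class of free operators is unchanged, and the parametrization is a bijection. Theorem 2 shows that tolerance is automatic for continuous state-space families with additive noise on all states, including under noisy output feedback. Even for a single such plant, this removes the input-to-state and strong stabilizability assumptions of [7, Thm. 2].

Proposition 1 shows that neither hypothesis of Theorem 1 can be dropped, and that a better internal model cannot replace the new gain. Theorems 3 and 4 give closed forms for finite-gain base loops of unknown gain and for a ball of mismatch operators.

### Notation

We fix $1\le p<\infty$ and a vector norm $|\cdot|$. Sequences in $\mathbb R^n$ form the space $\ell^n$, and $x_{t:0}=(x_0,\dots,x_t)$. We write $\|\mathbf x\|_{p,t}^p=\sum_{s=0}^t|x_s|^p$, which is zero for $t=-1$. We write $\mathbf x\in\ell_p$ if $\|\mathbf x\|_p=\sup_t\|\mathbf x\|_{p,t}<\infty$. An operator is causal (strictly causal) if its output at time $t$ depends only on inputs up to time $t$ (up to $t-1$). Its incremental gain is its Lipschitz constant for $\|\cdot\|_p$. Finally, $s_+=\max\{s,0\}$.

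## II. Problem formulation

The plant is an unknown member of the family

$$y_t=f_t^\theta(y_{t-1:0},u_{t-1:0},r_{t-1:0})+w_t,\qquad t\ge0,\quad\theta\in\Theta, \tag{1}$$

written $\mathbf y=\mathbf F^\theta(\mathbf y,\mathbf u,\mathbf r)+\mathbf w$ in operator form. Here $y_t\in\mathbb R^q$ is measured, $u_t\in\mathbb R^m$ is the input, and $\mathbf w\in\ell_p$ is unknown. The reference $\mathbf r$ lies in a set $\mathbf X_{\rm ref}\subseteq\ell^n$. The tracking error is $e_t=Cy_t-r_t$ for a fixed matrix $C$. One member $\widehat{\mathbf F}=\mathbf F^{\hat\theta}$, with components $\hat f_t$, serves as the nominal model.

In [11] there is one plant, and $y_t$ collects the states of the plant and of a base controller. A noise-free controller state is a known function of the past, so it can also be absorbed into $f_t^\theta$, which gives $C=I$.

**Assumption 1.** $\Theta$ is a metric space, and each $f_t^\theta$ is continuous in $\theta$ when its arguments are fixed. There is a function $\pi:\Theta\to[0,\infty)$ with $\pi(\hat\theta)=0$ such that $\Theta_k=\{\theta:\pi(\theta)\le k\}$ is compact for all $k\ge0$.

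Such a $\pi$ exists exactly when $\Theta$ is σ-compact: take the index of the first set containing $\theta$ in an increasing compact cover that starts with $\{\hat\theta\}$. The assumption allows countable families and unbounded parameter vectors. By the Arzelà–Ascoli theorem, it also allows additive static mismatch functions with unknown Lipschitz constant.

A *record* is a triple $(\mathbf y,\mathbf u,\mathbf r)$. It is *consistent* if $\mathbf r\in\mathbf X_{\rm ref}$ and (1) holds for some $\theta\in\Theta$ and $\mathbf w\in\ell_p$. It is *tracking* if $\mathbf e,\mathbf u\in\ell_p$.

**Definition 1.** A causal operator $\mathbf K:\ell^q\times\ell^n\to\ell^m$ is a *robust tracking controller* if every consistent record with $\mathbf u=\mathbf K(\mathbf y,\mathbf r)$ is tracking. A causal operator $\mathcal M:\ell^q\times\ell^n\to\ell^m$ is *admissible* if $\mathcal M(\widehat{\mathbf w},\mathbf r)\in\ell_p$ for all $\widehat{\mathbf w}\in\ell_p$ and $\mathbf r\in\mathbf X_{\rm ref}$.

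The admissible operators are the free parameters of [11]. They form a vector space that does not depend on the plant. The hypothesis of [11, Thm. 1], imposed on every plant of the family, reads:

**(H)** Every consistent record with $\mathbf u\in\ell_p$ is tracking.

We use a weaker requirement.

**Definition 2.** A causal controller $\mathbf K^0$ is *tolerant* if there are functions $\delta_t(y_{t:0},u_{t-1:0},r_{t:0})>0$ such that a consistent record is tracking whenever
$$|u_t-K_t^0(y_{t:0},r_{t:0})|\le\delta_t\quad\text{for all but finitely many }t.$$

Under (H), the controller $\mathbf K^0=0$ is tolerant with $\delta_t=2^{-t}$.

**Problem 1.** Parametrize all robust tracking controllers by the admissible operators, so that a transient cost can be optimized without a robustness constraint.

## III. Main results

Let $a_t=y_t-\hat f_t$ be the IMC residual, and let $u_t^0=K_t^0(y_{t:0},r_{t:0})$. We use the control law

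$$\widehat w_t=\kappa_ta_t,\qquad z_t=\mathcal M_t(\widehat w_{t:0},r_{t:0}),\qquad u_t=u_t^0+\lambda_tz_t . \tag{2}$$

The scheme of [11] has $\mathbf K^0=0$ and $\kappa_t=\lambda_t=1$. Our scalar gains depend on the data and on a design constant $B\ge0$.

To define $\kappa_t$, put

$$J_t(\theta)=\pi(\theta)+\sum_{s=0}^t|y_s-f_s^\theta|^p,\qquad V_t=\min_\theta J_t(\theta), \tag{3}$$

$$G_t(\rho)=\min_\theta\Big[J_{t-1}(\theta)+\big(\rho-|f_t^\theta-\hat f_t|\big)_+^p\Big],\qquad\rho\ge0. \tag{4}$$

Thus $V_t$ is the least energy that explains the data, and $G_t(\rho)$ bounds it from below when $|a_t|=\rho$. With $A_t=\|\mathbf a\|_{p,t}^p$ and $W_{-1}=0$, set

$$W_t=\min\big\{W_{t-1}+|a_t|^p,\ G_t(|a_t|)+B+\tanh A_t\big\},\qquad \kappa_t=\frac{(W_t-W_{t-1})^{1/p}}{|a_t|}, \tag{5}$$

and $\kappa_t=1$ if $a_t=0$. The residual passes unchanged until its energy reaches the budget in (5). The term $\tanh A_t$ keeps the map $a_t\mapsto\widehat w_t$ invertible.

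To define $\lambda_t$, let $\chi(s)=\min\{1,s_+\}$ and set

$$D_t=\|\mathbf e\|_{p,t}^p+\|\mathbf u\|_{p,t-1}^p-\|\mathbf z\|_{p,t-1}^p,\qquad \lambda_t=\delta_t^{\,\chi(D_t-B)}\big(1+2^t|u_t^0|\big)^{\chi(-D_t-B)} . \tag{6}$$

Hence $\lambda_t=1$ when $|D_t|\le B$.

**Theorem 1.** Let Assumption 1 hold and let $\mathbf K^0$ be tolerant.

1. The law (2)–(6) defines a bijection $\mathcal M\mapsto\mathbf K$ from the admissible operators onto the robust tracking controllers.
2. For every plant $\theta$, disturbance $\mathbf w\in\ell_p$ and input $\mathbf u$,
$$\|\widehat{\mathbf w}\|_p^p\le\|\mathbf w\|_p^p+\pi(\theta)+B+1 .$$
3. One has $0<\kappa_t\le1$, with $\kappa_t=1$ if $A_t\le B$ or if $\Theta$ is a single point. If (H) holds, statement 1 is also true with $\mathbf K^0=0$ and $\lambda_t\equiv1$.
4. Suppose that each $f_t^\theta$ is jointly continuous in $\theta$ and its arguments, and that each $K_t^0$ and $\delta_t$ is continuous. Then all $K_t$ are continuous if and only if all $\mathcal M_t$ are.

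The proof is in Appendix A. For one plant satisfying (H), statements 1 and 3 give [11, Thm. 1]. For a family satisfying (H), take $\mathbf K^0=0$ and $\lambda_t\equiv1$. If $\|\mathcal M(\widehat{\mathbf w},\mathbf r)\|_p\le\gamma\|\widehat{\mathbf w}\|_p$, statement 2 yields

$$\|\mathbf u\|_p\le\gamma\big(\|\mathbf w\|_p^p+\pi(\theta)+B+1\big)^{1/p}, \tag{7}$$

however large $\gamma$ and the mismatch are.

Tolerance is automatic for state-space plants of the form

$$x_0=d_0,\qquad x_t=g_t^\vartheta(x_{t-1},u_{t-1},r_{t-1})+d_t, \tag{8}$$

measured either by $y_t=x_t$ or by $y_t=h_t^\vartheta(x_t)+w_t$. The noises $\mathbf d$ and $\mathbf w$ range over all of $\ell_p$. In the first case, (8) is (1) with $\theta=\vartheta$ and $\mathbf w=\mathbf d$. In the second case, we take $\theta=(\vartheta,\mathbf d)$ and $f_t^\theta=h_t^\vartheta(x_t^\theta)$, where $x_t^\theta$ is the solution of (8).

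**Theorem 2.** Let $\vartheta$ range over a σ-compact metric space, and let $g_t^\vartheta,h_t^\vartheta$ be jointly continuous in $\vartheta$ and their arguments. Then Assumption 1 holds, and every robust tracking controller $\mathbf K^0$ is tolerant. The $\delta_t$ can be taken continuous if the $K_t^0$ are. Thus Theorem 1 applies whenever a robust tracking controller exists.

The proof is in Appendix B. The next result, proved in Appendix C, shows why the ingredients of Theorem 1 are needed. A *causal change of coordinates* consists of bijections $y_t\mapsto\widehat w_t$ of $\mathbb R^q$ and $u_t\mapsto z_t$ of $\mathbb R^m$. Each may depend on $r_{t:0}$ and on the preceding entries of $y_0,u_0,y_1,u_1,\dots$

**Proposition 1.**

1. Suppose that (2), with some causally computed gains $\kappa_t$ and $\lambda_t>0$, gives a robust tracking controller for every admissible $\mathcal M$. Then $\mathbf K^0$ is tolerant.

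Now consider the scalar plants $y_0=w_0$, $y_t=\theta_tu_{t-1}+w_t$, with $\mathbf X_{\rm ref}=\{0\}$ and $\mathbf e=\mathbf y$.

2. Let $\theta$ range over the sequences bounded by $\alpha>0$. Then Assumption 1 and (H) hold. However, $\mathbf u=\alpha^{-1}(\mathbf y-\widehat{\mathbf F}(\mathbf y,\mathbf u,\mathbf r))$ fails to track robustly for every strictly causal model $\widehat{\mathbf F}$, including adaptive ones.
3. Let $\theta$ range over all sequences tending to zero. Then (H) holds, but no causal change of coordinates identifies the robust tracking controllers with the admissible laws $\mathbf z=\mathcal M(\widehat{\mathbf w},\mathbf r)$.

**Remark 1.** Theorem 1 does not construct $\mathbf K^0$, and (4) is in general a global minimization. When the gain (6) is used, we prove tracking but no bound such as (7). We make no claim of incremental stability.

### A. Model mismatch

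We now give two cases in which $\kappa_t$ has a closed form. In both, $\mathbf K^0=0$ and $\lambda_t\equiv1$.

Let $C=I$. Let $\mathcal P_{\rm fg}$ be the family of all plants of the form (1) such that, for each $\mathbf r\in\mathbf X_{\rm ref}$, there is a constant $c$ with

$$\|\mathbf e\|_p\le c\,(1+\|\mathbf u\|_p+\|\mathbf w\|_p)\qquad\forall\,\mathbf u,\mathbf w\in\ell_p . \tag{9}$$

The plants of [11, Thm. 2] satisfy (9) for their achievable references, that is, those tracked exactly when $\mathbf u=\mathbf w=0$. For this family, replace (3) and (4) by

$$V_t=\max_{s\le t}\frac{\|\mathbf e\|_{p,s}^p}{1+\|\mathbf u\|_{p,s-1}^p},\qquad G_t(\rho)=\max\Big\{V_{t-1},\ \frac{\|\mathbf e\|_{p,t-1}^p+(\rho-|\hat f_t-r_t|)_+^p}{1+\|\mathbf u\|_{p,t-1}^p}\Big\}, \tag{10}$$

with $V_{-1}=0$. The gain $\kappa_t$ then needs five scalar states and no knowledge of $c$.

**Theorem 3.** Use (5) and (10) with any strictly causal model $\widehat{\mathbf F}$. For every plant and reference satisfying (9),
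$$\|\widehat{\mathbf w}\|_p^p\le3^{p-1}c^p(1+\|\mathbf w\|_p^p)+B+1 .$$
Hence every admissible $\mathcal M$ gives a robust tracking controller for $\mathcal P_{\rm fg}$. If $\widehat{\mathbf F}\in\mathcal P_{\rm fg}$, every such controller arises from exactly one admissible $\mathcal M$.

The proof is in Appendix D. Unlike [11, Thm. 2], this result imposes no relation between the gains of the plant, the mismatch and $\mathcal M$.

Next, let $\mathcal P_\alpha$ consist of the plants $\widehat{\mathbf F}+\boldsymbol\Delta(\mathbf e,\mathbf u)$, where $\boldsymbol\Delta$ is strictly causal, $\boldsymbol\Delta(0)=0$, and $\boldsymbol\Delta$ has incremental gain at most $\alpha$. Its input is normed by $|(e,u)|^p=|e|^p+|u|^p$.

Put $b_0=0$ and $b_s=\alpha^p|(e_{s-1},u_{s-1})|^p$ for $s\ge1$. For a time interval $I$, let
$$A_I=\sum_{s\in I}|a_s|^p,\qquad b_I=\sum_{s\in I}b_s,\qquad\mu_I=b_I/A_I,$$
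with $\mu_I=\infty$ if $A_I=0$. Split $\{0,\dots,t\}$ into *blocks* by repeatedly removing the longest initial segment that minimizes $\mu_I$. This is the convex minorant construction of isotonic regression [18].

**Theorem 4.** The family $\mathcal P_\alpha$ satisfies Assumption 1 with $\pi=0$, and (3)–(4) give

$$G_t(|a_t|)=V_t=\sum_{\text{blocks }I}\big(A_I^{1/p}-b_I^{1/p}\big)_+^p . \tag{11}$$

For causal $\mathcal M$, $\mathbf r\in\mathbf X_{\rm ref}$ and $\gamma\ge0$, the following are equivalent:

- (i) For some $c$, $\|\mathcal M(\widehat{\mathbf w},\mathbf r)\|_p\le\gamma\|\widehat{\mathbf w}\|_p+c$ for all $\widehat{\mathbf w}\in\ell_p$.
- (ii) For some $c'$, the closed loop satisfies $\|\mathbf u\|_p\le\gamma\|\mathbf w\|_p+c'$ for all plants in $\mathcal P_\alpha$ and all $\mathbf w\in\ell_p$.

The proof is in Appendix E. For this family, the worst-case gain from $\mathbf w$ to $\mathbf u$ thus equals the gain of $\mathcal M$, when additive constants are allowed in both.

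### B. Implementation of the operator $\mathcal M$

Since the admissible class is unchanged, existing architectures can be reused. Examples are a recurrent equilibrium network [19] multiplied by a bounded network, as in [11], and the factorization of [20].

Suppose that Assumption 1 and (H) hold, and take $\mathbf K^0=0$ and $\lambda_t\equiv1$. On the nominal plant $\mathbf a=\mathbf w$, so $\kappa_t=1$ on every rollout with $\|\mathbf w\|_p^p\le B$. If $B$ bounds the energies of the training disturbances, the unconstrained training problem of [11] is therefore unchanged. Adding (5) after training preserves these nominal trajectories and guarantees tracking for the whole family. A larger $B$ preserves more trajectories, at the price of a larger constant in (7).

## IV. Examples

### A. Benchmark against the original rPB

Consider an integral loop with an unknown constant load $\theta\in\mathbb R$, where $u$ offsets the reference:
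$$y_t=v_{t-1}+\theta+w_t,\qquad v_t=v_{t-1}+\tfrac14(r_{t-1}+u_{t-1}-y_{t-1}),$$
with $y_0=w_0$ and $v_0=0$. Both poles equal $1/2$, so (H) holds for eventually constant references. Take $\hat\theta=0$ and $\mathcal M(\widehat{\mathbf w},\mathbf r)=k\widehat{\mathbf w}$.

With $\kappa_t\equiv1$ and $\mathbf w=0$, one gets $u_t=k\theta$ for $t\ge1$, and $e_t\to k\theta$. Tracking fails whenever $k\theta\ne0$, although the mismatch has zero incremental gain. It fails even for the achievable reference $(0,\theta,\theta,\dots)$. Thus [11, Thm. 2] needs a further hypothesis, used implicitly in its proof: $\mathcal M$ must vanish on the residual of the undisturbed trajectory.

With the gain (5) and $\pi(\theta)=|\theta|^p$, tracking holds for all $k$ and $\theta$, and (7) holds with $\gamma=|k|$.

### B. Plants that violate (H)

Let $\mathbf r=0$, $\mathbf e=\mathbf y$ and $y_0=w_0$. The known plant $y_t=y_{t-1}^2u_{t-1}+w_t$ tracks when $\mathbf u=0$. However, the admissible filter $u_t=\sum_{s\le t}2^{s-t-1}w_s$ gives $y_t=2^{t+1}$ for $\mathbf w=(2,0,0,\dots)$. Theorem 1 still applies, with $\mathbf K^0=0$ and $\delta_t=2^{-t}/(1+y_t^2)$.

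Now take $y_t=2y_{t-1}+\theta u_{t-1}+w_t$ with $\theta=\pm1$. In the spirit of switching control [21], let $u_t=-2\sigma_ty_t$, and flip the sign $\sigma_t$ whenever the sum of $|y_s|^p$ after the last flip exceeds 1. While $\sigma_t=\theta$, we have $y_{t+1}=w_{t+1}$. The correct sign is therefore never abandoned if it is selected late enough. So there are finitely many flips, and $\mathbf y,\mathbf u\in\ell_p$. Theorems 1 and 2 turn this one controller into a parametrization of all controllers that stabilize both plants in the $\ell_p$ sense.

## V. Conclusions

Two scalar gains extend the rPB parametrization to σ-compact plant families with a tolerant base controller. For continuous state-space families with additive noise on all states, any robust tracking controller can serve as the base. Open questions include efficient evaluation of (4) for structured uncertainty, and gain bounds when (H) fails.

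## Appendix

### A. Proof of Theorem 1

**Step 1: properties of $V_t$ and $G_t$.** We show the following.

- (P1) For $\mathbf r\in\mathbf X_{\rm ref}$, a record is consistent if and only if $\sup_tV_t<\infty$.
- (P2) $G_t$ is determined by $(y_{t-1:0},u_{t-1:0},r_{t:0})$. It is continuous, nondecreasing and unbounded.
- (P3) $V_{-1}=0$, $V_{t-1}\le G_t(0)$ and $G_t(|a_t|)\le V_t$.

The function $\pi$ is lower semicontinuous, and the other terms in (3) and (4) are continuous in $\theta$ and nonnegative. Both objectives therefore have compact sublevel sets, and the minima are attained.

Let $J_\infty(\theta)=\sup_tJ_t(\theta)$ and $\bar V=\sup_tV_t$. Clearly $\bar V\le J_\infty(\theta)$ for all $\theta$. If $\bar V<\infty$, the sets $\{J_t\le\bar V\}$ are nonempty, compact and nested, so they have a common point. Hence

$$\sup_tV_t=\min_\theta\big[\pi(\theta)+\|\mathbf y-\mathbf F^\theta(\mathbf y,\mathbf u,\mathbf r)\|_p^p\big], \tag{12}$$

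which gives (P1).

The function $G_t^{1/p}$ is a minimum of nondecreasing 1-Lipschitz functions of $\rho$, so it is nondecreasing and continuous. If $G_t(\rho)\le k$, a minimizer lies in $\Theta_k$, and so $\rho\le k^{1/p}+\max_{\Theta_k}|f_t^\theta-\hat f_t|$. This proves (P2). Finally, $V_{-1}=\min\pi=0$, $G_t(0)=V_{t-1}$, and $|y_t-f_t^\theta|\ge|a_t|-|f_t^\theta-\hat f_t|$. This proves (P3).

**Step 2: the map $y_t\mapsto\widehat w_t$.** This step uses only (P2) and (P3). By (5) and (P3),

$$W_t\le V_t+B+\tanh A_t\qquad(t\ge-1). \tag{13}$$

Fix the past and $r_t$. As a function of $\rho=|a_t|$,
$$W_t-W_{t-1}=\min\big\{\rho^p,\ G_t(\rho)+B+\tanh(A_{t-1}+\rho^p)-W_{t-1}\big\}.$$
Both entries are continuous, strictly increasing and unbounded. At $\rho=0$ the first is zero, and the second is nonnegative by (P3) and (13). Their minimum is thus an increasing bijection of $[0,\infty)$.

It follows that $0<\kappa_t\le1$. The map $a_t\mapsto\widehat w_t$ sends each ray from the origin bijectively onto itself, so $y_t\mapsto\widehat w_t$ is a bijection of $\mathbb R^q$. Moreover,

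$$\|\widehat{\mathbf w}\|_{p,t}^p=W_t\le V_t+B+1. \tag{14}$$

Together with (12), this proves statement 2.

If $A_t\le B$, induction gives $W_s=A_s$ for $s\le t$, so $\kappa_t=1$. If $\Theta$ is a point, then $G_t(|a_t|)=A_t$, and the same induction works for all $t$. This proves the first part of statement 3.

**Step 3: for $\mathbf r\in\mathbf X_{\rm ref}$, a record is consistent if and only if $\widehat{\mathbf w}\in\ell_p$.** A consistent record has $\widehat{\mathbf w}\in\ell_p$ by (P1) and (14).

Conversely, suppose that $W_t$ is bounded and the record is not consistent. By (P2) and (P3), $V_t$ is nondecreasing, so $V_t\to\infty$ by (P1). The second entry of the minimum in (5) is at least $V_{t-1}$, and so it eventually exceeds $\sup_sW_s$. From then on, the minimum equals the first entry, and $|\widehat w_t|=|a_t|$. Hence $\mathbf a\in\ell_p$. The nominal plant then explains the record with the disturbance $\mathbf a$, a contradiction.

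**Step 4: a consistent record is tracking if and only if $\mathbf z\in\ell_p$.** For any record, define $z_t=(u_t-u_t^0)/\lambda_t$ recursively. Since $\lambda_t>0$ does not depend on $u_t$, the map $u_t\mapsto z_t$ is a bijection.

Suppose that the record is tracking and $\mathbf z\notin\ell_p$. Then $D_t\to-\infty$, so eventually $\lambda_t=1+2^t|u_t^0|$. This gives $|z_t|\le|u_t|+2^{-t}$ for large $t$, and hence $\mathbf z\in\ell_p$, a contradiction.

Suppose that $\mathbf z\in\ell_p$ and the record is not tracking. Then $D_t\to+\infty$, so eventually $\lambda_t=\delta_t$ and $|z_t|\le1$. Thus $|u_t-u_t^0|\le\delta_t$ for large $t$. By tolerance the record is tracking, a contradiction.

If (H) holds and we take $\mathbf K^0=0$ and $\lambda_t\equiv1$, then $\mathbf z=\mathbf u$, and the claim follows directly from (H).

**Step 5: the bijection.** By Steps 2 and 4, $(\mathbf y,\mathbf u)\mapsto(\widehat{\mathbf w},\mathbf z)$ is a causal change of coordinates. Given a causal $\mathcal M$, computing $\widehat w_0,z_0,u_0,\widehat w_1,\dots$ from $(\mathbf y,\mathbf r)$ defines a causal $\mathbf K$. Given a causal $\mathbf K$, computing $y_0,u_0,z_0,y_1,\dots$ from $(\widehat{\mathbf w},\mathbf r)$ defines a causal $\mathcal M$. In both constructions,

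$$\mathbf u=\mathbf K(\mathbf y,\mathbf r)\iff\mathbf z=\mathcal M(\widehat{\mathbf w},\mathbf r). \tag{15}$$

An operator is determined by its graph, so the two constructions are inverse to each other.

By Steps 3 and 4, $\mathbf K$ tracks robustly if and only if $\mathbf z\in\ell_p$ on every record satisfying (15) with $\widehat{\mathbf w}\in\ell_p$ and $\mathbf r\in\mathbf X_{\rm ref}$. Every pair $(\widehat{\mathbf w},\mathbf r)$ occurs in a record satisfying (15). The condition therefore says exactly that $\mathcal M$ is admissible. This proves statement 1 and the rest of statement 3.

**Step 6: continuity.** Let $\rho$ and the data up to time $t$ range over a compact set. The objective in (4) at $\hat\theta$ is then bounded by some $k$, so the minimization can be restricted to $\Theta_k$. On this compact set the terms other than $\pi$ are uniformly continuous. Hence $G_t$ is jointly continuous in $\rho$ and the data, and $W_t$ is continuous in the data.

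So $\widehat w_t$ is continuous where $a_t\ne0$, and also where $a_t=0$ because $|\widehat w_t|\le|a_t|$. By induction, $\lambda_t$ and $z_t$ are continuous. The map
$$(y_{t:0},u_{t-1:0},r_{t:0})\mapsto(\widehat w_{t:0},z_{t-1:0},r_{t:0})$$
is thus a continuous bijection of a Euclidean space. By invariance of domain, its inverse is continuous. Both recursions of Step 5 therefore preserve continuity. ∎

### B. Proof of Theorem 2

Choose a function $\pi_0(\vartheta)$ with compact sublevel sets that vanishes at the nominal parameter. For state feedback, take $\pi=\pi_0$ and write $x_t^\theta=y_t$.

For output feedback, take $\pi(\theta)=\pi_0(\vartheta)+\|\mathbf d\|_p^p$, with nominal noise zero. Give $\mathbf d$ the metrizable topology of componentwise convergence. Closed $\ell_p$ balls are compact in this topology, and $\pi$ is lower semicontinuous, so each $\Theta_k$ is compact. Each $f_t^\theta$ depends on finitely many entries of $\mathbf d$ and is jointly continuous. Hence Assumption 1 holds in both cases.

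Define
$$\omega_t(\varepsilon)=\max_{\theta\in\Theta_t,\ |\xi|\le1}\big|g_{t+1}^\vartheta(x_t^\theta,u_t^0+\varepsilon\xi,r_t)-g_{t+1}^\vartheta(x_t^\theta,u_t^0,r_t)\big| .$$
This function is determined by $(y_{t:0},u_{t-1:0},r_{t:0})$. It is continuous and nondecreasing, with $\omega_t(0)=0$. Let $\delta_t>0$ be the unique solution of $\delta+\omega_t(\delta)=2^{-t}$. If $K_t^0$ is continuous, then $\omega_t$ is jointly continuous in $\varepsilon$ and the data, and so $\delta_t$ is continuous.

Take a consistent record, generated by $\theta$ with state $\mathbf x$, such that $|u_t-u_t^0|\le\delta_t$ for large $t$. Put $d_0'=d_0$ and
$$d_{t+1}'=d_{t+1}+g_{t+1}^\vartheta(x_t,u_t,r_t)-g_{t+1}^\vartheta(x_t,u_t^0,r_t).$$
For large $t$ we have $\theta\in\Theta_t$, so $|d_{t+1}'-d_{t+1}|\le2^{-t}$. Thus $\mathbf d'\in\ell_p$.

The input $\mathbf u^0=\mathbf K^0(\mathbf y,\mathbf r)$ and the process noise $\mathbf d'$ produce the same $\mathbf x$ and $\mathbf y$. So $(\mathbf y,\mathbf u^0,\mathbf r)$ is a consistent closed-loop record of $\mathbf K^0$, and $\mathbf e,\mathbf u^0\in\ell_p$. Since $\delta_t\le2^{-t}$, also $\mathbf u\in\ell_p$. ∎

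### C. Proof of Proposition 1

1) Take $\delta_t=2^{-t}\lambda_t$. On a consistent record with $|u_t-u_t^0|\le\delta_t$ for large $t$, the sequence $z_t=(u_t-u_t^0)/\lambda_t$ lies in $\ell_p$. The constant operator $\mathcal M\equiv\mathbf z$ is admissible, and the record satisfies (2) for it. Hence the record is tracking.

2) The set $[-\alpha,\alpha]^{\mathbb N}$ is compact in the product topology, and (H) holds because $\theta$ is bounded. Choose $w_0\ne\hat f_0$ and $w_t=0$ for $t\ge1$. At each time, one of the choices $\theta_t=\pm\alpha$ gives $|y_t-\hat f_t|\ge\alpha|u_{t-1}|$. For this plant, $|u_t|\ge|u_0|>0$ for all $t$.

3) Again (H) holds because each $\theta$ is bounded. Suppose that such a change of coordinates exists. Among records with $\mathbf r=0$, let $N$ be the set of those that are consistent but not tracking. Let $N'$ be the set of those with $\widehat{\mathbf w}\in\ell_p$ and $\mathbf z\notin\ell_p$. A controller is robust exactly when its graph avoids $N$, and an operator is admissible exactly when its graph avoids $N'$.

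Take a record outside $N$. Consider the controller that replays its inputs while the measurements agree with it, and applies zero from the first disagreement on. By (H), this controller is robust. Its operator is then admissible, so the record lies outside $N'$. The same replay construction in the coordinates $(\widehat{\mathbf w},\mathbf z)$ gives the converse. Hence $N=N'$.

Fix $u_t\equiv1$. Such a record is never tracking, and it is consistent exactly when $y_t\to0$. Therefore

$$y_t\to0\iff\widehat{\mathbf w}\in\ell_p\ \text{ and }\ \mathbf z\notin\ell_p. \tag{16}$$

There are an integer $k\ge1$ and a finite prefix of $\mathbf y$ such that every continuation bounded by $1/k$ has $\|\widehat{\mathbf w}\|_p\le k$. Otherwise, for $k=1,2,\dots$ we could append a nonempty finite string bounded by $1/k$ that makes the truncated norm of $\widehat{\mathbf w}$ exceed $k$. This would give $y_t\to0$ and $\widehat{\mathbf w}\notin\ell_p$, contrary to (16).

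Starting from this prefix, append zeros until $\|\mathbf z\|_{p,t}^p$ has grown by 1. By (16) and causality, this takes finitely many steps. Then append the value $1/k$, and repeat. The resulting record has $\widehat{\mathbf w}\in\ell_p$, $\mathbf z\notin\ell_p$ and $y_t\not\to0$, contradicting (16). ∎

### D. Proof of Theorem 3

We need an interpolation lemma. Its linear version for $p=2$ is known from model validation [22].

**Lemma 1.** Suppose that $\|\mathbf d\|_{p,t}\le\alpha\|\boldsymbol\zeta\|_{p,t-1}$ for all $t\ge0$. Then there is a strictly causal $\boldsymbol\Delta$, of incremental gain at most $\alpha$, with $\boldsymbol\Delta(0)=0$ and $\boldsymbol\Delta(\boldsymbol\zeta)=\mathbf d$.

*Proof.* Starting at the origin of the real line, lay out consecutive half-open intervals $S_t$ of lengths $|d_t|^p$. Starting again at the origin, lay out intervals $T_j$ of lengths $\alpha^p|\zeta_j|^p$. By hypothesis, $S_t\subseteq\bigcup_{j<t}T_j$.

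Let $m_{tj}$ be the length of $S_t\cap T_j$ divided by $|\zeta_j|^p$, or zero if $\zeta_j=0$. Then $\sum_{j<t}m_{tj}|\zeta_j|^p=|d_t|^p$ and $\sum_tm_{tj}\le\alpha^p$. Define
$$\Delta_t(\boldsymbol\zeta')=\frac{d_t}{|d_t|}\Big(\sum_{j<t}m_{tj}|\zeta_j'|^p\Big)^{1/p},$$
with $\Delta_t=0$ if $d_t=0$. This operator has the required values. By Minkowski's inequality,
$$|\Delta_t(\boldsymbol\zeta')-\Delta_t(\boldsymbol\zeta'')|^p\le\sum_{j<t}m_{tj}|\zeta_j'-\zeta_j''|^p .$$
Summing over $t$ gives the gain bound. ∎

The functions (10) satisfy (P2) and (P3), because $|e_t|\ge|a_t|-|\hat f_t-r_t|$. So Step 2 of Appendix A applies, and (14) holds.

Consider a plant satisfying (9), with an arbitrary input. Setting the input to zero from time $t$ on does not change $e_{t:0}$. Hence $\|\mathbf e\|_{p,t}\le c(1+\|\mathbf u\|_{p,t-1}+\|\mathbf w\|_p)$, which gives
$$V_t\le3^{p-1}c^p(1+\|\mathbf w\|_p^p).$$
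The stated bound follows from (14). For admissible $\mathcal M$ we get $\mathbf u\in\ell_p$, and then $\mathbf e\in\ell_p$ by (9).

Now let $\widehat{\mathbf F}\in\mathcal P_{\rm fg}$. We prove the remaining direction of (P1). Let $\bar{\mathbf y}(\mathbf r)$ be the response of $\widehat{\mathbf F}$ to $\mathbf u=\mathbf w=0$. It is strictly causal in $\mathbf r$, and $\bar{\mathbf y}(\mathbf r)-\mathbf r\in\ell_p$ for $\mathbf r\in\mathbf X_{\rm ref}$.

Take a record with $\mathbf r\in\mathbf X_{\rm ref}$ and $\sup_tV_t<\infty$, and put $\tilde{\mathbf y}=\mathbf y-\bar{\mathbf y}(\mathbf r)$. Then, for some $L$,
$$\|\tilde{\mathbf y}\|_{p,t}^p\le L(1+\|\mathbf u\|_{p,t-1}^p)\qquad\forall t.$$
If $\tilde{\mathbf y}\in\ell_p$, put $\mathbf d=0$. Otherwise choose $\tau$ with $\|\tilde{\mathbf y}\|_{p,\tau}^p\ge L$, and put $d_t=0$ for $t\le\tau$ and $d_t=\tilde y_t$ for $t>\tau$. In both cases, $\tilde{\mathbf y}-\mathbf d\in\ell_p$ and $\|\mathbf d\|_{p,t}^p\le L\|\mathbf u\|_{p,t-1}^p$.

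Lemma 1 gives a finite-gain $\boldsymbol\Delta$ with $\boldsymbol\Delta(\mathbf u)=\mathbf d$. The plant $\bar{\mathbf y}(\mathbf r)+\boldsymbol\Delta(\mathbf u)$ lies in $\mathcal P_{\rm fg}$ and explains the record with the disturbance $\tilde{\mathbf y}-\mathbf d$. Thus (P1) holds.

Steps 3–5 of Appendix A use only (P1)–(P3), (H), and membership of $\widehat{\mathbf F}$ in the family. They give the bijection. ∎

### E. Proof of Theorem 4

Give the mismatch operators the metrizable topology of locally uniform convergence of each component. The components are $\alpha$-Lipschitz and vanish at zero, and the truncated gain inequalities are preserved under limits. The family is therefore compact, by the Arzelà–Ascoli theorem and a diagonal argument. So Assumption 1 holds with $\pi=0$.

By strict causality and Lemma 1, the possible values $d_s=f_s^\theta-\hat f_s$, for $s\le t$, are exactly those satisfying

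$$\sum_{j\le s}|d_j|^p\le\sum_{j\le s}b_j\qquad(s\le t). \tag{17}$$

So $V_t$ is the minimum of $\sum_{s\le t}|a_s-d_s|^p$ subject to (17).

In a minimizer for $G_t(|a_t|)$, replace $d_t$ by the vector along $a_t$ of length $\min\{|d_t|,|a_t|\}$. This preserves (17) and shows that $V_t\le G_t(|a_t|)$. With (P3), equality follows.

*The block formula.* The ratios $\mu_I$ are nondecreasing along the blocks, since otherwise the union of two consecutive blocks would have a smaller ratio than the first. If $\mu_I<\infty$, every initial segment $I'$ of $I$ satisfies $b_{I'}\ge\mu_IA_{I'}$. Therefore the choice $d_s=\min\{1,\mu_I\}^{1/p}a_s$ for $s\in I$ satisfies (17). Its cost is the sum in (11).

For the lower bound, take any $\mathbf d$ satisfying (17), and put $P_I=\sum_{s\in I}|d_s|^p$. By the triangle inequality, its cost on $I$ is at least $(A_I^{1/p}-P_I^{1/p})_+^p$. Blocks with $\mu_I=0$ come first and force $P_I=b_I=0$, so they contribute their term in (11).

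The function $\phi(\mu)=(1-\mu^{1/p})_+^p$ is convex and nonincreasing: its derivative is $-(\mu^{-1/p}-1)^{p-1}$ on $(0,1)$ and zero on $(1,\infty)$. For blocks with $\mu_I>0$, let $-\nu_I$ be the right derivative of $\phi$ at $\mu_I$, with $\nu_I=0$ if $\mu_I=\infty$. Then
$$(A_I^{1/p}-P_I^{1/p})_+^p\ge(A_I^{1/p}-b_I^{1/p})_+^p+\nu_I(b_I-P_I).$$
This follows from convexity if $A_I>0$, and is trivial if $A_I=0$. The $\nu_I$ are nonnegative and nonincreasing, and the partial sums of $b_I-P_I$ are nonnegative by (17). Summation by parts gives $\sum_I\nu_I(b_I-P_I)\ge0$. This proves (11).

*The equivalence.* By (12) and (14), $\|\widehat{\mathbf w}\|_p\le\|\mathbf w\|_p+(B+1)^{1/p}$. Hence (i) implies (ii).

For the converse, taking $d_t=0$ shows that $V_t\le V_{t-1}+|a_t|^p$. Since $G_t(|a_t|)=V_t$, induction in (5) gives $W_t\ge V_t$. Given $\widehat{\mathbf w}\in\ell_p$, take the record with this $\widehat{\mathbf w}$ and with $\mathbf u=\mathcal M(\widehat{\mathbf w},\mathbf r)$. By (12), some plant in $\mathcal P_\alpha$ generates it in closed loop with $\|\mathbf w\|_p^p=\sup_tV_t\le\|\widehat{\mathbf w}\|_p^p$. Thus (ii) implies (i), with $c=c'$. ∎
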